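\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\bA}{\hat{\mathbf{A}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{The critical agent order for cluster synchronization of nonidentical linear systems}
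\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks when cluster synchronization of nonidentical linear agents can be decided by a Lyapunov test on the interaction graph alone. The agents use the dynamic couplings of Liu, Wong and Cheng over a fixed directed graph with balanced inter-cluster weights and at least two clusters of two or more agents. Their models differ between clusters and are known only through their order $n$ and a common bound on their logarithmic norms. A block-diagonal Lyapunov inequality on the reduced Laplacian is shown to be necessary and sufficient for uniform synchronization once $n$ reaches an explicit number $\nu$ that depends only on the cluster sizes. For complex weights and models, $\nu$ is optimal for every list of cluster sizes. For real weights and models, it is optimal up to removing one agent from each cluster, and also within a factor of two. The complex result determines all structures of repeated $n\times n$ blocks for which the structured singular value always equals its scaling bound. For $n=1$ this is the classical rule $2S+F\le3$ with scalar blocks.
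\end{abstract}

\section{Introduction}
In cluster synchronization, the agents of each group must agree with one another while they are being driven by other groups. For identical linear agents, the question reduces to the eigenvalues of a Laplacian matrix, and algebraic and graph topological conditions are well developed \cite{YuWang,XiaCao,QinYu,LiuWong}. For nonlinear or nonidentical agents, the usual method is to bound the growth rate of each model and to add up one quadratic Lyapunov function per cluster. This method and related contraction arguments give sufficient conditions \cite{WuZhouChen,LuLiuChen,QinMa,Aminzare}. Exact dimension reductions are also available \cite{ZhangMotter,Lodi}, but the reduced equations still contain the individual models.

Liu, Wong and Cheng \cite{LWC} isolated the difficulty for linear agents. With their dynamic couplings, synchronization occurs exactly when a matrix $\bA-cM\otimes I_n$ is Hurwitz, where $\bA$ collects the models and $M$ is a reduced Laplacian. They observed that this condition cannot in general be checked by comparing eigenvalues, and they derived a sufficient condition from a block-diagonal Lyapunov inequality on $M$. This leaves open whether such an inequality is a convenience of the proof or a true requirement on the network.

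A parallel question has a long history in robust control. The structured singular value with $S$ repeated scalar blocks and $F$ full blocks always equals its scaling bound if and only if $2S+F\le3$ \cite{Doyle,PackardDoyle}. For real matrices, equality holds for up to five full blocks \cite{Troeng}. At the other extreme, equality is restored when the scalars are replaced by operators on a space as large as the one on which the matrix acts, or on an infinite-dimensional space \cite{BFKT,BGH}. In network terms, these results concern agents of order one and agents whose order is comparable to the size of the whole network. We are not aware of a result that locates the transition between the two.

The aim of this paper is to locate it. We give a formula for an order $\nu$ from which on the Lyapunov inequality is necessary as well as sufficient. For $N$ clusters of a common large size $l$, it is about $l\sqrt N$. It also stays bounded when one cluster grows and the others are fixed. The main result is the converse. Over the complex field, $\nu$ cannot be lowered for any list of cluster sizes. Over the real field, which is the setting of \cite{LWC}, we prove upper and lower bounds that differ by one agent per cluster. They coincide for some sizes, but we do not determine the real critical order in all cases.

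The upper bound uses semidefinite duality as in \cite{Rantzer,Meinsma} and the rank count of Barvinok and Pataki \cite{Barvinok,Pataki}, together with a second count for the largest cluster. The lower bound needs networks whose dual certificate is unique and has the largest possible rank. We obtain them by a dimension count over eigenvalue multiplicities, in the spirit of Kac's count for quiver representations \cite{Kac}.

Section \ref{sec:problem} formulates the problem. Section \ref{sec:conditions} gives the algebraic and graph topological conditions. Section \ref{sec:examples} contains an application and two examples, and Section \ref{sec:conclusion} concludes. The longer proofs are in the Appendix.

\section{Problem Statement}\label{sec:problem}
Let $\FF$ be $\RR$ or $\CC$. All states, models and weights are taken over $\FF$. The complex case describes planar or phasor agents whose links may rotate a signal as well as scale it. Consider $L$ agents divided into clusters $\cC_1,\ldots,\cC_N$ of sizes $l_1\ge\cdots\ge l_N$, with dynamics
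\begin{equation}\label{eq:agents}
\dot x_l=A_ix_l+B_iu_l,\qquad x_l\in\FF^n,\quad l\in\cC_i .
\end{equation}
We assume throughout that $N\ge2$ and $l_N\ge2$. Put $m_i=l_i-1$ and $m=L-N$.

\subsection{The interaction graph and its reduced Laplacian}
The agents interact over a fixed weighted directed graph, and $\cG_i$ is the subgraph on $\cC_i$. The weights inside $\cG_i$ are multiplied by a local factor $c_i>0$. Let $\cL_c=[b_{lk}]$ be the resulting Laplacian, so that $-b_{lk}$ is the weight of the link from $k$ to $l\neq k$.

\begin{assumption}\label{as:balance}
For every agent $l$ and every cluster $\cC_j$, $\sum_{k\in\cC_j}b_{lk}=0$.
\end{assumption}

Fix a reference agent $\sigma_i$ in each cluster. The \emph{reduced Laplacian} $M\in\FF^{m\times m}$ is indexed by the other agents and has entries $M_{lk}=b_{lk}-b_{\sigma_ik}$ for $l\in\cC_i$. It is the matrix $\hat\cL_c$ of \cite{LWC}, and it has blocks $M_{ij}$ of size $m_i\times m_j$.

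Every $M\in\FF^{m\times m}$ comes from a graph satisfying Assumption \ref{as:balance}. To see this, give the reference agents no inputs, put $b_{lk}=M_{lk}$, and choose $b_{l\sigma_j}$ to balance each block row. Adding a complete graph with weights $t/l_i$ inside each $\cC_i$ replaces $M$ by $M+tI$. When $\FF=\RR$ and $t$ is large, all intra-cluster weights are then positive.

\subsection{The uniform cluster synchronization problem}
We use the couplings of \cite{LWC}, with a global factor $c>0$:
\begin{equation}\label{eq:couplings}
u_l=K_i\eta_l,\qquad
\dot\eta_l=(A_i+B_iK_i)\eta_l+c\sum_{k=1}^Lb_{lk}(x_k-\eta_k),\qquad l\in\cC_i .
\end{equation}

\begin{assumption}\label{as:stab}
Each pair $(A_i,B_i)$ is stabilizable, and $K_i$ makes $A_i+B_iK_i$ Hurwitz.
\end{assumption}

Both assumptions are in force from now on. \emph{Cluster synchronization} means that, from every initial state, all $\eta_l$ tend to zero and $x_l-x_k\to0$ whenever $l$ and $k$ share a cluster. Separation between clusters is obtained in \cite{LWC} through the choice of $\eta_l(0)$ and is not studied here. Write $\bA=\diag(I_{m_1}\otimes A_1,\ldots,I_{m_N}\otimes A_N)$.

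\begin{lemma}[{\cite[Theorem 1]{LWC}}]\label{lem:hurwitz}
The system \eqref{eq:agents}, \eqref{eq:couplings} achieves cluster synchronization if and only if $\bA-cM\otimes I_n$ is Hurwitz.
\end{lemma}

The argument is the same over both fields. With $w_l=x_l-\eta_l$, the differences $\zeta_l=w_l-w_{\sigma_i}$ obey $\dot\zeta=(\bA-cM\otimes I_n)\zeta$, and each $\eta_l$ is the state of a stable system driven by $\zeta$.

As in \cite[Theorem 2]{LWC}, the couplings are to be designed from a bound on the growth of the models. Let $\cA_n(\theta)$ be the set of families $(A_1,\ldots,A_N)$ in $\FF^{n\times n}$ with $A_i+A_i^*\le2\theta I$ for all $i$.

\begin{definition}
The network \emph{uniformly synchronizes} $\cA_n(\theta)$ if there is $\varepsilon>0$ such that, for every family in $\cA_n(\theta)$, all eigenvalues of $\bA-cM\otimes I_n$ have real part at most $-\varepsilon$.
\end{definition}

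\emph{Notation}: $X^*$ is the conjugate transpose, $X^\dagger$ is the pseudoinverse, and $\jmath=\sqrt{-1}$. Over $\RR$, Hermitian means symmetric and unitary means orthogonal. Block diagonal always refers to the sizes $m_1,\ldots,m_N$, and $V_i$ is the $i$th block of rows of a matrix $V$ with $m$ rows. The real space of Hermitian $k\times k$ matrices over $\FF$ is $\HH_k$. With $\beta=\dim_\RR\FF$, its dimension is
\[
T(k)=k+\beta k(k-1)/2 .
\]
We set $T(k)=0$ for $k\le0$. Finally, $\tau(r)=\lceil r/2\rceil$ if $\FF=\RR$, and $\tau(r)=r$ if $\FF=\CC$.

\section{Conditions for Uniform Cluster Synchronization}\label{sec:conditions}
We first compare the exact coupling threshold with the Lyapunov threshold, and then draw a graph topological consequence. The two thresholds are governed by the numbers
\begin{align*}
\alpha_n(M)&=\inf\{\re\lambda:\ \lambda\text{ is an eigenvalue of }M\otimes I_n-\bA\text{ for a family in }\cA_n(0)\},\\
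\alpha(M)&=\sup\{a:\ WM+M^*W\ge2aW\text{ for some block diagonal }W>0\}.
\end{align*}
Writing $A_i=\theta I+cA_i'$ shows that the network uniformly synchronizes $\cA_n(\theta)$ if and only if $c\,\alpha_n(M)>\theta$. If $c\,\alpha_n(M)<\theta$, some family has an exponentially growing error $\zeta$. The number $\alpha(M)$ involves no models and can be computed by bisection over linear matrix inequalities.

\begin{lemma}\label{lem:basic}
For every $M$, $\alpha_1(M)\ge\alpha_2(M)\ge\cdots\ge\alpha(M)$. If $\alpha_n(M)\le0$, there is a nonzero $V\in\CC^{m\times n}$ with
\begin{equation}\label{eq:V}
(MV)_iV_i^*+V_i(MV)_i^*\le0,\qquad i=1,\ldots,N .
\end{equation}
\end{lemma}

The proof is in Appendix \ref{app:basic}. We also need a standard extension property.

\begin{lemma}\label{lem:ext}
Suppose that $XY^*+YX^*=0$ and that $vX=0$ implies $vY=0$ for row vectors $v$. Put $B=X^\dagger Y$. Then $S=B-(I-X^\dagger X)B^*$ satisfies $XS=Y$ and $S^*=-S$.
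\end{lemma}
\begin{proof}
We have $XS=XX^\dagger Y=Y$ and $S+S^*=X^\dagger(YX^*+XY^*)(X^\dagger)^*=0$.
\end{proof}

\subsection{Algebraic conditions and the critical order}
For $\boldsymbol l=(l_1,\ldots,l_N)$, let $\nu=\nu(\boldsymbol l)$ be the largest integer $r\ge0$ such that
\begin{equation}\label{eq:nu}
T(r)\le\sum_{i=1}^NT(m_i)\qquad\text{and}\qquad\tau(r)\le\sum_{i=2}^NT(m_i).
\end{equation}
Explicitly,
\[
\nu=\begin{cases}
\min\Big\{\Big\lfloor\tfrac12\Big(\sqrt{1+8\sum_i\binom{l_i}{2}}-1\Big)\Big\rfloor,\ 2\sum_{i\ge2}\binom{l_i}{2}\Big\},&\FF=\RR,\\[8pt]
\min\Big\{\Big\lfloor\sqrt{\sum_i(l_i-1)^2}\Big\rfloor,\ \sum_{i\ge2}(l_i-1)^2\Big\},&\FF=\CC .
\end{cases}
\]

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{as:balance} and \ref{as:stab}, let $n\ge\nu$. Then $\alpha_n(M)=\alpha(M)$ for every $M$. Hence the network uniformly synchronizes $\cA_n(\theta)$ if and only if
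\begin{equation}\label{eq:lmi}
c\,(WM+M^*W)>2\theta W\quad\text{for some block diagonal }W>0 .
\end{equation}
If $c\,\alpha(M)<\theta$, some family in $\cA_n(\theta)$ fails to synchronize. When also $n\ge2$ and $\theta\ge0$, this family can be chosen so that no $A_i$ is Hurwitz.
\end{theorem}

The proof is in Appendix \ref{app:upper}.

\begin{remark}
Under \eqref{eq:lmi}, the function $\zeta^*(W\otimes I_n)\zeta$ decays exponentially for every $n$, even if the matrices $A_i$ vary in time within $\cA_n(\theta)$. Thus constant models of order $\nu$ are already the worst case for the error equation among time-varying models of all orders.
\end{remark}

Define the \emph{critical order} $n^\star$ as the least $n$ such that $\alpha_n(M)=\alpha(M)$ for every network with cluster sizes $\boldsymbol l$. Write $\boldsymbol l-\mathbf 1=(l_1-1,\ldots,l_N-1)$. The next theorem is the main result.

\begin{theorem}\label{thm:sharp}
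Let $N\ge2$ and $l_1\ge\cdots\ge l_N\ge2$.
\begin{enumerate}
\item If $\FF=\CC$, then $n^\star=\nu(\boldsymbol l)$.
\item If $\FF=\RR$, then $\max\{\nu(\boldsymbol l-\mathbf 1)+1,\ \lceil\nu(\boldsymbol l)/2\rceil\}\le n^\star\le\nu(\boldsymbol l)$.
\end{enumerate}
For each $n<n^\star$ there are a network with these cluster sizes and numbers $c,\theta>0$ such that $\cA_n(\theta)$ is uniformly synchronized, while some family in $\cA_{n^\star}(\theta)$ has an exponentially growing error. Over $\RR$, all intra-cluster weights can be taken positive.
\end{theorem}

The core of the proof is the following existence statement, proved in Appendices \ref{app:count} and \ref{app:frames}.

\begin{lemma}\label{lem:frames}
Let $2\le r\le\nu(\boldsymbol l)$. There are $P,R\in\FF^{m\times r}$ with $P^*P=R^*R$ such that the solutions $\Delta\in\HH_r$ of
\begin{equation}\label{eq:rigid}
P_i\Delta P_i^*=R_i\Delta R_i^*,\qquad i=1,\ldots,N,
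\end{equation}
are exactly the real multiples of $I$. If $\FF=\RR$ and also $3\le r\le\nu(\boldsymbol l-\mathbf 1)+1$, then $P$ and $R$ can be chosen so that, in addition, \eqref{eq:rigid} has no nonzero skew-symmetric solution.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
The upper bounds follow from Theorem \ref{thm:upper}. For the lower bounds, take $r$, $P$ and $R$ as in Lemma \ref{lem:frames}, and put $Z=P+R$ and $Y=P-R$. If $Zv=0$, then $vv^*$ solves \eqref{eq:rigid}, so $v=0$ because $r\ge2$. Also $Z^*Y+Y^*Z=0$. Lemma \ref{lem:ext}, applied to $Z^*$ and $-Y^*$, gives a skew-Hermitian $S$ with $SZ=Y$. Define
\begin{equation}\label{eq:M}
M=S+I-ZZ^\dagger .
\end{equation}
Then $MZ=Y$, and $M+M^*\ge0$ has the range of $Z$ as its kernel. For every $\Delta\in\CC^{r\times r}$,
\begin{equation}\label{eq:cayley}
Y_i\Delta Z_i^*+Z_i\Delta Y_i^*=2(P_i\Delta P_i^*-R_i\Delta R_i^*).
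\end{equation}
The choice $W=I$ gives $\alpha(M)\ge0$. By \eqref{eq:cayley} with $\Delta=I$, we have $\tr Z^*(WM+M^*W)Z=0$ for every block diagonal $W$. Hence $\alpha(M)=0$.

Suppose that a nonzero $V\in\CC^{m\times n}$ satisfies \eqref{eq:V}. By Lemma \ref{lem:basic}, this is the case if $\alpha_n(M)=0$. The traces of the left sides of \eqref{eq:V} add up to $\tr V^*(M+M^*)V\ge0$. So equality holds in \eqref{eq:V}, and $V=ZU$ for some $U\in\CC^{r\times n}$. By \eqref{eq:cayley}, the nonzero matrix $H=UU^*$ solves \eqref{eq:rigid}, and its rank is at most $n$.

If $\FF=\CC$, then $H$ is a positive multiple of $I$, so $n\ge r$. Taking $r=\nu$ proves part 1, the case $\nu=1$ being trivial.

If $\FF=\RR$, the real and imaginary parts of $H$ solve \eqref{eq:rigid} separately. So $H+\bar H$ is a positive multiple of $I$, and $2n\ge r$. This gives $n^\star\ge\lceil\nu/2\rceil$. Now let $r=\nu(\boldsymbol l-\mathbf 1)+1$, so that
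\begin{equation}\label{eq:skewcount}
\binom r2\le\sum_{i\ge1}\binom{m_i}2,\qquad\lfloor r/2\rfloor\le\sum_{i\ge2}\binom{m_i}2 .
\end{equation}
The first inequality gives $r\le\sum_im_i$, and then \eqref{eq:nu} follows. If $r\ge3$, the last part of Lemma \ref{lem:frames} makes $H$ real, so $n\ge r$. If $r=2$, then $m_1,m_2\ge2$, so $\nu\ge3$ and $n^\star\ge2$ by the previous bound. The case $r=1$ is trivial.

Finally, let $n<n^\star$. Choose $M$ with $\alpha(M)<\alpha_n(M)$, and replace it by $M+tI$ with $t$ large. This adds $t$ to both numbers. Realize the result by a graph as in Section \ref{sec:problem}, take $c=1$, and take $\theta$ strictly between the two numbers.
\end{proof}

\begin{remark}
The first inequality in \eqref{eq:nu} is a Barvinok--Pataki count. The second does not involve the largest cluster. Over $\CC$, Theorem \ref{thm:sharp} says that there is no third obstruction. Over $\RR$, the ratio of the two bounds tends to one as the smallest cluster grows. Some values follow.
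\begin{center}
\begin{tabular}{l|ccccc}
cluster sizes&$(4,4)$&$(10,10)$&$(10,10,10)$&$(1000,3)$&$100$ pairs\\\hline
$n^\star$ over $\CC$&4&12&15&4&10\\
$n^\star$ over $\RR$&4&12&15&3 to 6&7 to 13
\end{tabular}
\end{center}
\end{remark}

\subsection{A graph topological condition}
In \cite{LWC}, spanning trees inside the clusters are shown to be necessary for acyclic partitions. An example there shows that a particular family of models can do without them on a cyclic partition. This exception disappears under the uniform requirement.

\begin{corollary}\label{cor:tree}
Let $\FF=\RR$, $n\ge1$ and $\theta>0$, and let the intra-cluster weights be nonnegative. There are factors $c,c_1,\ldots,c_N>0$ for which the network uniformly synchronizes $\cA_n(\theta)$ if and only if every $\cG_i$ has a directed spanning tree.
\end{corollary}
\begin{proof}
If the trees exist, the proof of \cite[Theorem 2]{LWC} gives factors satisfying \eqref{eq:lmi}, and Lemma \ref{lem:basic} applies. Conversely, take $A_i=0$ and $A_j=-tI$ for $j\ne i$, and let $t\to\infty$. The limit \eqref{eq:limit} in the Appendix shows that $\alpha_n(M)\le\re\lambda$ for each eigenvalue $\lambda$ of $M_{ii}$. If $\cG_i$ has no spanning tree, zero is a multiple eigenvalue of its Laplacian \cite{RenBeard}. Then $M_{ii}$ is singular \cite[Lemma 1]{LWC}, and $\alpha_n(M)\le0$.
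\end{proof}

\section{Application and Examples}\label{sec:examples}
\subsection{Application: Exactness of the scaling bound for the structured singular value}
For $G\in\CC^{m\times m}$, let $\mu_n(G)$ be the largest spectral radius of
\[
\diag(I_{m_1}\otimes\Delta_1,\ldots,I_{m_N}\otimes\Delta_N)\,(G\otimes I_n)
\]
over all contractions $\Delta_i\in\CC^{n\times n}$. Let $\bar\mu(G)$ be the infimum of $\|DGD^{-1}\|$ over invertible block diagonal $D$. Always $\mu_n\le\bar\mu$.

\begin{corollary}\label{cor:mu}
Let $N\ge2$ and $m_1\ge\cdots\ge m_N\ge1$. Then $\mu_n(G)=\bar\mu(G)$ for all $G\in\CC^{m\times m}$ if and only if
\[
\sum_{i\ge1}m_i^2\le n(n+2)\qquad\text{or}\qquad\sum_{i\ge2}m_i^2\le n .
\]
\end{corollary}
\begin{proof}
The condition says that $n\ge\nu$ over $\CC$. Both functions are absolutely homogeneous. So equality holds for all $G$ exactly when $\bar\mu(G)\ge1$ implies $\mu_n(G)\ge1$, and we may assume that $I+G$ is invertible. Put $M=(I-G)(I+G)^{-1}$. The identity
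\[
(I+G)^*(WM+M^*W)(I+G)=2(W-G^*WG)
\]
shows that $\bar\mu(G)\ge1$ if and only if $\alpha(M)\le0$.

For $V=(I+G)U$, condition \eqref{eq:V} becomes $U_iU_i^*\le(GU)_i(GU)_i^*$. This holds exactly when $U_i=(GU)_i\Delta_i^T$ for some contractions $\Delta_i$. Hence $\mu_n(G)\ge1$ if and only if \eqref{eq:V} has a nonzero solution.

If $n\ge\nu$, the implication follows from Theorem \ref{thm:upper} and Lemma \ref{lem:basic}. If $n<\nu$, the matrix \eqref{eq:M} with $r=\nu$ has $\alpha(M)=0$, and \eqref{eq:V} has no nonzero solution. Then $G=(I-M)(I+M)^{-1}$ violates the implication.
\end{proof}

For $n=1$, the condition reads $2S+F\le3$, where $S$ counts the blocks with $m_i\ge2$ and $F$ counts those with $m_i=1$. This agrees with \cite{PackardDoyle}.

\subsection{Example 1: Two clusters of ships}
The four-ship network of \cite{LWC} has $M=\left[\begin{smallmatrix}c_1&4\\-1&c_2\end{smallmatrix}\right]$ and $\nu=1$. The choice $W=\diag(1,4)$ gives $\alpha(M)\ge\min(c_1,c_2)$, and the diagonal entries show that equality holds. So the exact uniform condition is $cc_i>\theta$ for $i=1,2$, at every order. The design in \cite{LWC}, which takes $W=I$, asks for $c>2\theta$ and $c_i\ge2$. If the link inside $\cC_1$ is removed, then $\alpha(M)=0$. The ships in \cite{LWC} still synchronize, but no $c$ works for the whole class $\cA_n(\theta)$ with $\theta>0$.

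\subsection{Example 2: First-order agents and harmonic oscillators}
Take three clusters of two real agents, so that $\nu=2$, with
\[
M=\begin{bmatrix}1&2&-2\\0&1&2\\4&0&1\end{bmatrix}.
\]
Each cluster has a spanning tree, and $M+M^T\ge0$, so $\alpha(M)\ge0$.

For first-order agents, replace the diagonal of $M$ by $d_1,d_2,d_3>0$. By the Routh criterion, all eigenvalues have positive real part if and only if
\[
(d_1+d_2)(d_2+d_3)(d_1+d_3)+8(d_1+d_3)>16 .
\]
The left side increases in each $d_i$. Hence $\alpha_1(M)=1-\delta\approx0.229$, where $\delta^3+2\delta=2$. For $\theta>0$, any $c\ge4.4\,\theta$ synchronizes all of $\cA_1(\theta)$.

Now put $y=\sqrt{5/3}$, $(\omega_1,\omega_2,\omega_3)=(3y,y,3y)$ and $z=(-1+\jmath y,\,2,\,-1-\jmath y)^T$. Then $(Mz)_i=-\jmath\omega_iz_i$. So for every $c>0$, the oscillators $A_i=c\,\omega_i\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ make $\bA-cM\otimes I_2$ singular, and $\alpha_2(M)=\alpha(M)=0$. At this smallest size, the gap is an instance of the known difference between additive $D$-stability and diagonal stability \cite{Cross}.

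\section{Conclusions}\label{sec:conclusion}
For the couplings \eqref{eq:couplings} on balanced graphs, the block-diagonal Lyapunov inequality is the exact condition for uniform cluster synchronization once the agent order reaches $\nu$. Below the critical order, there are networks that synchronize every admissible family although the inequality has no solution. The critical order equals $\nu$ over $\CC$. Its exact value over $\RR$ remains open where the bounds of Theorem \ref{thm:sharp} differ. The obstacle is that a real agent can use an oscillating mode to produce a certificate of rank larger than its order. The size of the gap $\alpha_n-\alpha$ below the critical order is also not estimated here.

\section*{Appendix}
We identify a vector in $\CC^m\otimes\CC^n$ with a matrix $V\in\CC^{m\times n}$. Then $M\otimes I_n-\bA$ sends $V$ to the matrix with blocks $(MV)_i-V_iA_i^T$. Transposition preserves the condition $A_i+A_i^*\le0$.

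\subsection{Proof of Lemma \ref{lem:basic}}\label{app:basic}
\begin{proof}
Adding a zero row and column to every $A_i$ shows that $\alpha_{n+1}\le\alpha_n$. If $V$ is an eigenvector with eigenvalue $\lambda$ for a family in $\cA_n(0)$, then $(MV)_i=V_i(\lambda I+A_i^T)$. Therefore
\[
(MV)_iV_i^*+V_i(MV)_i^*\le2\re\lambda\;V_iV_i^* .
\]
Multiply by the $i$th block of a block diagonal $W>0$, take traces and add. This gives $\tr V^*(WM+M^*W)V\le2\re\lambda\,\tr V^*WV$, so $\alpha\le\alpha_n$. For the last claim, let $\re\lambda\to\alpha_n$ along eigenvectors of unit norm, and pass to a convergent subsequence.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}
\begin{proof}
Fix $n\ge\nu$. We prove $\alpha_n(M)\le\alpha(M)$ for all matrices whose block sizes are at most $m_1,\ldots,m_N$, with empty blocks allowed. Both numbers are invariant under block diagonal similarity.

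\emph{Step 1: Reduction.} Suppose that $M$ has a nonzero proper invariant subspace that is a direct sum of subspaces of the blocks. In an adapted basis, $M=\left[\begin{smallmatrix}M'&*\\0&M''\end{smallmatrix}\right]$, where $M'$ and $M''$ are again partitioned by clusters. The matrix $M\otimes I_n-\bA$ is triangular in the same way, so $\alpha_n(M)=\min\{\alpha_n(M'),\alpha_n(M'')\}$. If $W'$ and $W''$ satisfy the inequality defining $\alpha$ strictly for the same $a$, then so does $W'\oplus tW''$ for large $t$. Thus $\alpha(M)\ge\min\{\alpha(M'),\alpha(M'')\}$. By induction on the size, we may assume that there is no such subspace.

\emph{Step 2: A dual certificate.} A limit of nearly optimal matrices of trace one gives a nonzero block diagonal $W\ge0$ with $E=WM+M^*W-2\alpha W\ge0$. If $Wv=0$, then $v^*Ev=0$, so $WMv=Ev=0$. Thus $\ker W$ is invariant, and $W>0$ by Step 1. Replacing $M$ by $W^{1/2}MW^{-1/2}-\alpha I$, we may assume that $M+M^*\ge0$ and $\alpha(M)=0$.

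No matrix $DM+M^*D$ with $D$ Hermitian and block diagonal is positive definite. Otherwise $W=D+tI$ with $t$ large would give $\alpha(M)>0$. By separation, some nonzero $Q\ge0$ is orthogonal to all these matrices, that is,
\begin{equation}\label{eq:Q}
(MQ+QM^*)_{ii}=0,\qquad i=1,\ldots,N .
\end{equation}
Choose such a $Q=ZZ^*$ of least rank $r$, where $Z$ has $r$ columns, and put $Y=MZ$.

\emph{Step 3: The rank is at most $\nu$.} For $\Delta\in\HH_r$, let $\Phi_i(\Delta)=Y_i\Delta Z_i^*+Z_i\Delta Y_i^*$. After padding with zeros, this is an element of $\HH_{m_i}$. The common kernel of the $\Phi_i$ is $\RR I$. Indeed, any other element $\Delta$ would give the solution $Z(\Delta-\lambda_{\min}(\Delta)I)Z^*$ of \eqref{eq:Q}, which is nonzero and has smaller rank.

Taking traces in \eqref{eq:Q} gives $(M+M^*)Z=0$. Hence
\begin{equation}\label{eq:trace}
\sum_i\tr\Phi_i(\Delta)=0\qquad\text{for all }\Delta\in\HH_r .
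\end{equation}
Counting dimensions gives $T(r)-1\le\sum_iT(m_i)-1$.

Since $\Phi_1(I)=0$, the rows of $Z_1+Y_1$ and of $Z_1-Y_1$ have the same Gram matrix. So $Z_1-Y_1=(Z_1+Y_1)O$ for a unitary $O$, and
\[
2\Phi_1(\Delta)=(Z_1+Y_1)(\Delta-O\Delta O^*)(Z_1+Y_1)^* .
\]
The space $\FF^r$ is an orthogonal sum of at least $\tau(r)$ nonzero $O$-invariant subspaces, and their projectors lie in $\ker\Phi_1$. Restrict $(\Phi_2,\ldots,\Phi_N)$ to this kernel and use \eqref{eq:trace}. This gives $\tau(r)-1\le\sum_{i\ge2}T(m_i)-1$. Thus $r\le\nu\le n$.

\emph{Step 4: The models.} Add zero columns so that $Z$ and $Y$ have $n$ columns. Let $\Pi_i$ be the orthogonal projector onto the space of row vectors $\{vY_i:vZ_i=0\}$. Since $Y_iZ_i^*=-Z_iY_i^*$, we have $Z_i\Pi_i=0$. Lemma \ref{lem:ext} applies to $Z_i$ and $Y_i(I-\Pi_i)$. It gives a skew-Hermitian $S_i$ with $Z_iS_i=Y_i(I-\Pi_i)$, and its formula shows that $S_i\Pi_i=\Pi_iS_i=0$.

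For $t>0$, put $A_i^T=S_i-t\Pi_i$. This family is in $\cA_n(0)$. We have $M\otimes I_n-\bA=\cT+t\cP$, where $\cT$ does not depend on $t$ and $\cP$ is the projector $V_i\mapsto V_i\Pi_i$. Let $\cT_0$ be the compression of $\cT$ to $\ker\cP$. Then, coefficient by coefficient in $\lambda$,
\begin{equation}\label{eq:limit}
t^{-\operatorname{rank}\cP}\det(\cT+t\cP-\lambda I)\longrightarrow\det(\cT_0-\lambda I)\qquad(t\to\infty).
\end{equation}
By Hurwitz's theorem, each eigenvalue of $\cT_0$ is a limit of eigenvalues of $\cT+t\cP$. Now $\cP Z=0$ and $(\cT Z)_i=Y_i\Pi_i$, so $\cT_0Z=0$. Hence $\alpha_n(M)\le0$, as required.

If $\Pi_i\ne I$, then $A_i$ has an eigenvalue on the imaginary axis. If $\Pi_i=I$ and $n\ge2$, replace $A_i=-tI$ by $t\diag\left(\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right],-I_{n-2}\right)$. This multiplies the limit in \eqref{eq:limit} by a nonzero constant. With these choices, no matrix $\theta I+cA_i$ with $\theta\ge0$ is Hurwitz, which proves the last claim.
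\end{proof}

\subsection{Two counting lemmas}\label{app:count}
All sets below are semialgebraic, and all dimensions are real. We use the following consequence of Hardt's theorem \cite[Section 9.3]{BCR}. If the nonempty fibers of a semialgebraic map have dimension at most (at least) $a$, then the dimension of its domain is at most (at least) $a$ plus that of its image.

Let $\mathrm{St}(k,r)=\{P\in\FF^{k\times r}:PP^*=I\}$. This manifold has dimension $g(k,r)=\beta kr-T(k)$. To an $r\times r$ matrix $\Delta$ we attach numbers $t$ and $\rho$ and a list of \emph{parts} $a_1,\ldots,a_s$, in two cases.
\begin{itemize}
\item If $\Delta$ is Hermitian, with $t$ distinct eigenvalues of multiplicities $d_1,\ldots,d_t$, then $\rho=r$ and the parts are the $d_j$.
\item If $\FF=\RR$ and $\Delta$ is skew-symmetric, let $d_0=\dim\ker\Delta$. Let $d_1,\ldots,d_t$ be the multiplicities of the distinct positive eigenvalues of $\jmath\Delta$. Then $\rho=r-1$, and the parts are the positive entries of the list $d_0-1,\ d_1,\ d_1-1,\ \ldots,\ d_t,\ d_t-1$.
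\end{itemize}
In both cases $s\ge t$, and the matrices with given multiplicities form a set of dimension
\begin{equation}\label{eq:family}
T(\rho)-\sum_jT(a_j)+t .
\end{equation}
In the skew case this is $\binom r2-\binom{d_0}2-\sum_{j\ge1}d_j^2+t$, because $T(d)+T(d-1)=d^2$ over $\RR$.

\begin{lemma}\label{lem:codim}
Let $1\le k\le r$ and $q=r-k$. In both cases, the solutions $(P,R)$ of $P\Delta P^*=R\Delta R^*$ have codimension at least $T(\rho-q)-\sum_jT(a_j-q)$ in $\mathrm{St}(k,r)^2$.
\end{lemma}
\begin{proof}
First let $\Delta$ be Hermitian, with eigenvalues $\delta_j$ and eigenspaces $E_j$. For a solution $(P,R)$, put
\[
F_j=\{v\in\FF^k:\ P^*v\in E_j,\ R^*v\in E_j\},\qquad f_j=\dim_\FF F_j,\qquad u_j=d_j-q .
\]
The spaces $F_j$ are mutually orthogonal. The $k$-dimensional space $\{(P^*v,R^*v)\}$ is totally isotropic for the form $(\Delta-\delta_jI)\oplus(\delta_jI-\Delta)$. This form has radical $E_j\oplus E_j$ and rank $2(r-d_j)$. Hence $k-f_j\le r-d_j$, that is, $f_j\ge u_j$.

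We claim that the map $(P,R)\mapsto P\Delta P^*-R\Delta R^*\in\HH_k$ is a submersion at each solution with all $f_j=0$. Let $W\in\HH_k$ be orthogonal to the image of its differential. Varying $P$ along $Pe^{\varepsilon K}$, with $K$ skew-Hermitian, shows that $P^*WP$ commutes with $\Delta$. So does $R^*WR$. The ranges of these two matrices are therefore $\Delta$-invariant. Put $H=P\Delta P^*=R\Delta R^*$. For $v$ in the range of $W$, it follows that $Hv$ is in that range, $\Delta P^*v=P^*Hv$ and $\Delta R^*v=R^*Hv$. An eigenvector of $H$ in the range of $W$ would lie in some $F_j$. So $W=0$, and the claim holds.

Now fix the numbers $f_j$, and let $f=\sum_jf_j$. A solution, together with orthonormal bases of the $F_j$, is described by three items:
\begin{itemize}
\item the bases, which form an orthonormal $f$-frame in $\FF^k$ and have $g(f,k)$ parameters;
\item their images under $P^*$ and $R^*$, which have $2\sum_jg(f_j,d_j)$ parameters;
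\item the restrictions of $P^*$ and $R^*$ to the orthogonal complement of the frame.
\end{itemize}
The restrictions map into two $\Delta$-invariant spaces, on each of which $\Delta$ has multiplicities $d_j-f_j$. After these spaces are identified, the restrictions form a solution for the sizes $(k-f,r-f)$ whose spaces $F_j$ all vanish. By the claim, they have at most $2g(k-f,r-f)-T(k-f)$ parameters.

The choice of bases accounts for $\sum_jg(f_j,f_j)$ parameters. Subtract this from the sum of the three counts, and compare with $2g(k,r)=2g(f,r)+2g(k-f,r-f)$. The codimension is at least
\begin{align*}
&2g(f,r)-g(f,k)+T(k-f)-\sum_j\big[2g(f_j,d_j)-g(f_j,f_j)\big]\\
&\qquad=T(k)+\sum_j\big[2\beta f_j(f_j-u_j)-T(f_j)\big].
\end{align*}
Since $f_j\ge\max(u_j,0)$, we have $T(f_j)-T(u_j)\le\beta f_j(f_j-u_j)$. So the codimension is at least $T(k)-\sum_jT(u_j)$.

In the skew case, define $F_0\subset\RR^k$ from $\ker\Delta$, and define $F_j\subset\CC^k$ from the positive eigenvalues of $\jmath\Delta$. The inequalities $f_j\ge u_j$ for $j\ge0$ follow from the Hermitian argument for $\jmath\Delta$. The submersion claim holds with skew-symmetric values. Its proof is unchanged, with $W$ skew-symmetric and the eigenvector taken in the complexified range of $W$.

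Orthonormal bases of these spaces give, through real and imaginary parts, a real orthonormal frame of size $f=f_0+2\sum_{j\ge1}f_j$. The images have $2g(f_0,d_0)+2\sum_{j\ge1}(2f_jd_j-f_j^2)$ parameters. The choice of bases accounts for $g(f_0,f_0)+\sum_{j\ge1}f_j^2$. The restrictions have at most $2g(k-f,r-f)-\binom{k-f}2$ parameters. So the codimension is at least
\[
\binom k2+\Big[2f_0(f_0-u_0)-\binom{f_0}2\Big]+\sum_{j\ge1}\big[4f_j(f_j-u_j)-f_j^2\big].
\]
As before, this is at least $T(k-1)-T(u_0-1)-\sum_{j\ge1}[T(u_j)+T(u_j-1)]$.
\end{proof}

The next lemma compares the total codimension from all clusters with \eqref{eq:family}.

\begin{lemma}\label{lem:numeric}
Let $q_i\ge1$ be finitely many integers. Let $a_1,\ldots,a_s$, with $s\ge1$, be positive integers smaller than $\rho$ whose sum is at most $\rho$. Put
\[
p=\sum_iT(\rho-q_i),\qquad\kappa=\sum_i\Big[T(\rho-q_i)-\sum_jT(a_j-q_i)\Big].
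\]
Then $\kappa\ge\min(p,s)$. If $p\ge T(\rho)$, then $\kappa\ge T(\rho)-\sum_jT(a_j)+s$.
\end{lemma}
\begin{proof}
Each bracket is nonnegative, since $T$ is superadditive on the nonnegative integers. If no $a_j$ exceeds any $q_i$, then $\kappa=p$. Otherwise fix $i$ with $y=\sum_j\max(a_j-q_i,0)\ge1$. Then $y\le\rho-q_i-\max(s-1,1)$. Every increment of $T$ beyond $y$ is at least $2$. So the $i$th bracket is at least $T(\rho-q_i)-T(y)\ge2\max(s-1,1)\ge s$. This proves the first claim.

For the second, put $h(x)=T(x)-\sum_iT(x-q_i)$. Given $h(\rho)\le0$, we must show that
\begin{equation}\label{eq:h}
h(\rho)\le\sum_j\big(h(a_j)-1\big).
\end{equation}
This is clear if all $h(a_j)\ge1$, so suppose that $h(a_1)\le0$.

The increments of $T$ are convex on the integers and affine on the positive integers. Hence the integer sequence $D(x)=h(x)-h(x-1)$ is concave for $x\ge1$. Also $D(1)=h(1)=1$, and $D$ is negative somewhere in $[2,a_1]$. So $D$ is negative and strictly decreasing from $a_1$ on. For $a\ge a_1$ and $x\ge1$, concavity gives
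\[
D(x)\ge\min\{D(1),D(a+x-1)\}=D(a+x-1)\ge D(a+x)+1 .
\]
Summing over $x=1,\ldots,b$ gives $h(a+b)\le h(a)+h(b)-b$.

Start from $a_1$, add the other parts one at a time, and then add units until $\rho$ is reached. This yields $h(\rho)\le\sum_jh(a_j)-(\rho-a_1)$, which proves \eqref{eq:h} if $\rho-a_1\ge s$. Otherwise $a_2=\cdots=a_s=1$. The right side of \eqref{eq:h} is then $h(a_1)-1$, which is at least $h(\rho)$ because $\rho>a_1$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:frames}}\label{app:frames}
\begin{proof}
We treat two cases together.
\begin{itemize}
\item \emph{Case A: $m_1<r$.} Put $\cJ=\{1,\ldots,N\}$, $k_i=m_i$ and $\cD=\HH_r$.
\item \emph{Case B: $m_1\ge r$.} Fix a unitary $O\in\FF^{r\times r}$ with distinct eigenvalues, at most one of them real. Let $\cD$ be the space of Hermitian matrices that commute with $O$. It is spanned by the projectors onto $\tau(r)$ mutually orthogonal subspaces. Put $\cJ=\{2,\ldots,N\}$ and $k_i=\min(m_i,r-1)$. In the one exceptional case $\FF=\CC$, $r=2$, put $k_i=\min(m_i,2)$ instead.
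\end{itemize}
Let $q_i=r-k_i$ and $p=\sum_{i\in\cJ}T(k_i)$. Then $p\ge\dim\cD$ by \eqref{eq:nu}. In Case B this uses $T(r-1)\ge\tau(r)$, which holds outside the exceptional case.

Let $\cS=\prod_{i\in\cJ}\mathrm{St}(k_i,r)^2$. For $\xi=(P_i,R_i)_{i\in\cJ}\in\cS$, define the linear map
\[
\Psi_\xi:\cD\to\bigoplus_{i\in\cJ}\HH_{k_i},\qquad\Psi_\xi(\Delta)=(P_i\Delta P_i^*-R_i\Delta R_i^*)_{i\in\cJ}.
\]
Its kernel contains $I$. Let $\cS_e$ be the set of $\xi$ for which the kernel has dimension $e$.

\emph{Step 1: Extra Hermitian solutions are rare.} Fix the multiplicities of a nonscalar $\Delta\in\cD$. Such matrices form a set whose dimension is \eqref{eq:family} in Case A, and at most $t\le\dim\cD\le p$ in Case B. By Lemmas \ref{lem:codim} and \ref{lem:numeric}, the codimension of $\{\xi:\Psi_\xi(\Delta)=0\}$ is at least this dimension.

In the exceptional case, the same conclusion follows from Lemma \ref{lem:codim} alone. There $t=2$, cluster $i$ contributes codimension at least $k_i$, and $\sum_{i\ge2}k_i\ge2$ by \eqref{eq:nu}.

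So the pairs $(\xi,\Delta)$ with $\Delta\in\ker\Psi_\xi\setminus\RR I$ form a set of dimension at most $\dim\cS$. For $e\ge2$, its fiber over a point of $\cS_e$ has dimension $e$. Hence
\begin{equation}\label{eq:strata}
\dim\cS_e\le\dim\cS-e\qquad(e\ge2).
\end{equation}

\emph{Step 2: Skew solutions are rare.} This step is used only for the last claim of the lemma, where $\FF=\RR$, $r\ge3$ and \eqref{eq:skewcount} holds. Consider nonzero skew-symmetric $\Delta$, commuting with $O$ in Case B. Their parts are smaller than $\rho=r-1$ and have sum at most $\rho$.

In Case A, $\sum_{i\in\cJ}T(\rho-q_i)\ge T(\rho)$ by \eqref{eq:skewcount}, and the matrices with given multiplicities have dimension \eqref{eq:family}. In Case B, the same sum is at least $\lfloor r/2\rfloor$, by \eqref{eq:skewcount} and $\binom{r-1}2\ge\lfloor r/2\rfloor$. The matrices with given multiplicities then have dimension at most $t\le\lfloor r/2\rfloor$.

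As in Step 1, the two lemmas show that the pairs $(\xi,\Delta)$ with $P_i\Delta P_i^*=R_i\Delta R_i^*$ for all $i\in\cJ$ have dimension at most $\dim\cS$. Scaling $\Delta$ shows that each nonempty fiber has dimension at least one. So the set $\cS'$ of those $\xi$ that admit such a $\Delta$ has $\dim\cS'<\dim\cS$. When this step is not used, put $\cS'=\emptyset$.

\emph{Step 3: A positive relation.} Let $\cZ$ be the set of pairs $(\xi,W)$, with $W=(W_i)\in\bigoplus_{i\in\cJ}\HH_{k_i}$, for which
\[
E(\xi,W)=\sum_{i\in\cJ}(P_i^*W_iP_i-R_i^*W_iR_i)
\]
is orthogonal to $\cD$. Equivalently, $W$ is orthogonal to the range of $\Psi_\xi$. Since $\tr E=0$, this is a system of $\dim\cD-1$ equations.

We find a regular solution with $R_i=P_i$ and $W_i>0$. The equations hold at every such point. Their differential is onto unless some nonscalar $C\in\cD$ commutes with all the matrices $P_i^*W_iP_i$, as one sees by varying $P_i$ along $P_ie^{\varepsilon K}$. Take each $W_i$ diagonal with distinct positive entries. Then every column of every $P_i^*$ is an eigenvector of any such $C$.

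In Case A, $p\ge T(r)$ implies $\sum_ik_i\ge r$. For generic $P_i$, these columns span $\FF^r$, and no two from different clusters are orthogonal. Since $N\ge2$, they all have the same eigenvalue, so $C$ is scalar. In Case B, choose a column of $P_2^*$ with a nonzero component in each of the $\tau(r)$ subspaces. Again $C$ is scalar.

So $\cZ$ contains a manifold of dimension $\dim\cS+p-\dim\cD+1$ on which all $W_i>0$. On the other hand, the fiber of $\cZ$ over a point of $\cS_e$ has dimension $p-\dim\cD+e$. By \eqref{eq:strata}, the part of $\cZ$ over $\cS_e$ has dimension at most $\dim\cS+p-\dim\cD$ for each $e\ge2$. The same bound holds for the part over $\cS_1\cap\cS'$. These finitely many sets cannot cover the manifold. Hence there is $(\xi,W)\in\cZ$ with $\xi\in\cS_1\setminus\cS'$ and all $W_i>0$.

\emph{Step 4: Conclusion.} For $i\in\cJ$, replace $(P_i,R_i)$ by $(W_i^{1/2}P_i,W_i^{1/2}R_i)$. This does not change the solutions of \eqref{eq:rigid}. In Case A, $E(\xi,W)=0$, which is the required identity $P^*P=R^*R$.

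In Case B, $\cD$ is the kernel of the normal operator $X\mapsto X-O^*XO$ on $\HH_r$. Since $E(\xi,W)$ is orthogonal to $\cD$, there is $W_1\in\HH_r$ with $W_1-O^*W_1O=-E(\xi,W)$. Adding a multiple of $I$ makes $W_1>0$. Put $P_1=W_1^{1/2}$ and $R_1=W_1^{1/2}O$. Then $P^*P=R^*R$, and the first equation in \eqref{eq:rigid} says exactly that $\Delta$ commutes with $O$.

In both cases, add zero rows so that $P_i$ and $R_i$ have $m_i$ rows. Since $\xi\in\cS_1\setminus\cS'$, the solutions of \eqref{eq:rigid} are as stated.
\end{proof}

\end{document}
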